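# When Must Adjacency Lists and Degree Vectors Split the Privacy Budget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for training graph neural networks under edge local differential privacy often ask each user for a noisy adjacency list and a noisy vector of degrees into clusters. They divide the budget between the two, as $\epsilon=\epsilon_a+\epsilon_d$. We ask whether this division is necessary. Among all $\epsilon$-private responses whose list is as accurate as randomized response at level $\epsilon_a$, we determine the exact asymptotic minimax error of the degree vector. The answer depends on the number $m$ of true edges per cluster that the list may miss in expectation. Splitting is optimal when $m\to\infty$ and strictly suboptimal for every finite $m$. When $m\to0$, the optimal squared error is exactly half that of the best split, and a simple drop-and-pad response attains it. Between these extremes the optimum is given by truncated Poisson laws. At the two extremes we also characterize every attainable noise distribution for soft cluster queries.

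**Keywords:** Edge local differential privacy · Degree vector · Composition.

## 1 Introduction

Graph neural networks (GNNs) need the links of a graph, and in decentralized systems those links are held by individual users. Edge local differential privacy (LDP) lets a server collect them in randomized form.

Consider a user with ten contacts in a network of a million people. Randomized response (RR) [13] at $\epsilon_a=5$ usually reports all ten, together with several thousand false ones. The report narrows down who the contacts may be, but says almost nothing about how many there are. LF-GDPR [15] and Blink [16] therefore also request a noisy degree. HPGR, the method of Xie et al. [14], requests a noisy degree for each cluster, from which the server recovers homophily.

These methods pay for the second report by sequential composition and then tune the split. Yet the degree vector is a function of the list, so a client could correlate the two perturbations and hope to pay only once. To our knowledge, it has not been determined whether this helps.

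In this paper, we show that it can save up to half of the squared error and asymptotically no more. Laplace noise has an upper tail and a lower tail, and RR makes two kinds of mistakes, false edges and missed edges. When missed edges are rare, they can replace the lower tail at almost no cost. When they are numerous, no mechanism can exploit them. Our contributions are as follows.

- We give a replacement for the client of HPGR that perturbs both reports jointly. It can keep the law of the noisy list unchanged, and it asymptotically halves the degree variance for users of degree much smaller than $e^{\epsilon_a}$.
- We find the exact asymptotic optimum over all $\epsilon$-edge LDP responses, including the whole transition between the two extremes (Theorem 3). At large degree this is a converse to the composition theorem for these two queries.
- For soft queries, we identify all noise laws that can accompany RR at either extreme (Theorem 4).

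## 2 PRELIMINARY

### 2.1 Problem statement

A client holds a list $x\in\{0,1\}^n$, which we identify with a subset of $[n]$. We write $x+j$ and $x-j$ for insertion and deletion of $j$. The server publishes a matrix $C\in\mathbb R^{n\times c}$ whose rows $C_j$ are probability vectors. The *degree vector* is $d(x)=\sum_{j\in x}C_j$. As in [14], the query is *hard* if all rows are one-hot and *soft* otherwise.

A *response* is a randomized map $x\mapsto(Y,T)\in\{0,1\}^n\times\mathbb R^c$, with law $Q_x$. Inequalities between measures are understood setwise.

**Definition 1.** *A response is $\epsilon$-edge LDP if $e^{-\epsilon}Q_x\le Q_{x+j}\le e^{\epsilon}Q_x$ for all $x$ and $j\notin x$. It is $p$-accurate if $\Pr(Y_j\ne x_j)\le p$ for all $x$ and $j$.*

Throughout, $\epsilon=\epsilon_a+\epsilon_d$ with both parts positive. Table 1 lists the derived quantities.

| Symbol | Description |
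|---|---|
| $p=1/(1+e^{\epsilon_a})$ | flip probability of RR at level $\epsilon_a$ |
| $s=e^{-\epsilon_d}$ | decay ratio of the degree noise under a split |
| $\lambda=e^{-\epsilon}=sp/(1-p)$ | smallest permitted likelihood ratio |
| $n_k,\ D_k$ | size of cluster $k$, and an integer degree bound $D_k\le n_k$ |
| $\tau_w\nu$ | law of $G+w$ when $G\sim\nu$ |

Table 1: Notation.

A *split response* draws $Y$ by RR with flip probability $p$. It then draws $T$ from a kernel that may depend on $(x,Y)$ and is $\epsilon_d$-edge LDP for each fixed $Y$. This covers the HPGR response, $T=d(x)+\mathrm{Lap}(1/\epsilon_d)^{\otimes c}$, and every estimate computed from its two reports. Every split response is $\epsilon$-edge LDP and $p$-accurate.

For a hard query, the *risk* of a response is
$$\max\{\,E\|T-d(x)\|_2^2:\ d_k(x)\le D_k\text{ for all }k\,\}.$$
Let $\mathrm{Err}_{\rm split}$ be its infimum over split responses. Let $\mathrm{Err}_{\rm joint}$ be its infimum over all $\epsilon$-edge LDP, $p$-accurate responses. Privacy and $p$-accuracy are required on all inputs, including those that exceed the degree bounds.

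### 2.2 Geometric and truncated Poisson laws

The law $\mathrm{Geo}(t)$ gives mass $(1-t)t^i$ to $i\in\mathbb N=\{0,1,\dots\}$. Its variance is
$$g(t)=\frac{t}{(1-t)^2}.$$
We put $g(t)=\infty$ for $t\ge1$, so that $g$ is convex and nondecreasing.

For $0<m<\infty$, let $\eta=sm$. Let $\mu_r$ and $\sigma_r^2$ be the mean and variance of a $\mathrm{Poisson}(\eta)$ variable conditioned to be at least $r$. For $u\ge\eta$, define
$$\Psi_\eta(u)=\inf\{E\sigma_R^2:\ R\text{ random in }\mathbb N,\ E\mu_R\le u\},\qquad \psi(m)=\Psi_{sm}(m).\tag{1}$$
The function $\Psi_\eta$ is the nonincreasing lower convex envelope of the points $(\mu_r,\sigma_r^2)$. We set $\psi(0)=0$ and $\psi(\infty)=g(s)$.

## 3 METHODS

RR can be carried out in two stages: drop each true edge with probability $e^{-\epsilon_a}$, then insert every index with probability $p$. Our responses count the edges *between* these stages. The dropping then protects both reports, and the count needs only one-sided noise.

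### 3.1 Drop-and-pad response

Choose $q\in[e^{-\epsilon},e^{-\epsilon_a}]$ and put
$$t=\frac{1-q}{p(e^{\epsilon}-q)}\in(0,1).$$
At the endpoint $q=e^{-\epsilon}$ we have $t=(1+e^{\epsilon_a})/(1+e^\epsilon)$. At $q=e^{-\epsilon_a}$ we have $t=(e^{\epsilon_a}-e^{-\epsilon_a})/(e^\epsilon-e^{-\epsilon_a})\le s$.

Let $\nu$ be a law on $\mathbb R^c$ with $\nu\ge t\,\tau_{C_j}\nu$ for every $j$. Independent $\mathrm{Geo}(t)$ coordinates satisfy this for hard queries. Independent exponential coordinates of rate $\ln(1/t)$ satisfy it for all queries, because each $C_j$ is nonnegative and sums to one.

**Algorithm 1** Drop-and-pad response

1. Form $Z$ by dropping each element of $x$ independently with probability $q$.
2. Form $P$ by including each element of $[n]$ independently with probability $p$.
3. Draw $G\sim\nu$. Return $Y=Z\cup P$ and $T_0=d(Z)+G$.

**Theorem 1.** *Algorithm 1 is $\epsilon$-edge LDP and $p$-accurate. If $q=e^{-\epsilon_a}$, then $Y$ has exactly the law of RR. For a hard query with geometric noise, $T=(T_0-EG)/(1-q)$ is unbiased and*
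$$\operatorname{Var}T_k=\frac{g(t)}{(1-q)^2}+\frac{q}{1-q}\,d_k(x).\tag{2}$$

The privacy proof uses the observation of Ghazi et al. [4] that subsampling turns one-sided privacy into two-sided privacy.

*Proof.* Let $\Lambda_z$ be the law of the output given $Z=z$, and let $j\notin z$. The law of $(z+j)\cup P$ is the law of $z\cup P$ conditioned on the event $j\in P$, which has probability $p$. Together with the condition on $\nu$, this gives
$$\Lambda_{z+j}\le\Lambda_z/(pt).\tag{3}$$
For $j\notin x$ we have $Q_{x+j}=qQ_x+(1-q)E\Lambda_{Z+j}$, where $Z$ is drawn from $x$. Therefore
$$e^{-\epsilon}Q_x\le qQ_x\le Q_{x+j}\le\Big(q+\frac{1-q}{pt}\Big)Q_x=e^\epsilon Q_x.$$

The bits of $Y$ are independent. A non-edge is reported with probability $p$. An edge is missed with probability $q(1-p)\le p$, with equality at $q=e^{-\epsilon_a}$. Finally, $d_k(Z)\sim\mathrm{Bin}(d_k(x),1-q)$ is independent of $G$, which gives (2). ∎

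### 3.2 Tilted dropping

At intermediate degrees, the number of dropped edges contributes noticeable variance. It can be reduced by dropping more edges in a more predictable number.

We describe the response for one cluster with degree bound $D$. Put
$$\gamma=D^{-1/2},\qquad\lambda'=\lambda e^{\gamma},\qquad q=\frac{\lambda'}{1-\lambda'/\gamma},\qquad t=\frac1{p\,(1/\lambda'-q/\gamma)}.$$
If $D\to\infty$ and $pD\to m\in(0,\infty)$ with $\epsilon_d$ fixed, then $qD\to\eta=sm$ and $t\to s$. In particular, $q,t\in(0,1)$ eventually.

**Algorithm 2** Tilted drop-and-pad response

1. Draw $R$ from a fixed law with finite support in $\mathbb N$. Put $b(v)=\min(1,\gamma^{R-v})$.
2. Draw $A\in\mathbb Z$ with $\Pr(A=i)\propto e^{-\gamma|i|}$. Add $L=\max(0,D-|x|+A)$ dummy items to $x$, giving $M=|x|+L$ items.
3. Keep a subset $Z$ of these items with probability proportional to $b(v)q^v(1-q)^{M-v}$, where $v=M-|Z|$.
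4. Draw $P$ as before and $G\sim\mathrm{Geo}(t)$. Return $Y=(Z\cap[n])\cup P$ and $T=|Z|-L+\mu_R+G-EG$.

**Theorem 2.** *If $q,t\in(0,1)$, Algorithm 2 is $\epsilon$-edge LDP.*

*Proof.* The pair $(R,L)$ is $\gamma$-edge LDP. By composition, it suffices to show that steps 3 and 4 are $(\epsilon-\gamma)$-edge LDP for fixed $(R,L)$.

Let $H_M=E\,b(\mathrm{Bin}(M,q))$. A given subset with $v$ items dropped has probability $w_M(v)=b(v)q^v(1-q)^{M-v}/H_M$. Since $1\le b(v+1)/b(v)\le1/\gamma$, we have $H_M\le H_{M+1}\le(1+q/\gamma)H_M$. Hence
$$\lambda'=\frac q{1+q/\gamma}\le\frac{w_{M+1}(v+1)}{w_M(v)}\le\frac q\gamma,\qquad\frac{w_{M+1}(v)}{w_M(v)}\le1.$$
Split $Q_{x+j}$ according to whether $j$ is dropped, and apply (3), which also holds for step 4. This gives
$$\lambda'Q_x\le Q_{x+j}\le\Big(\frac q\gamma+\frac1{pt}\Big)Q_x=Q_x/\lambda'.\qquad∎$$

## 4 Utility analysis

We first state the main result. We then prove its upper and lower bounds, describe the transition, and turn to soft queries.

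**Theorem 3.** *Fix $c$ and $\epsilon_d$. Consider a sequence of hard queries, along which $\epsilon_a$ may vary, such that for every $k$*
$$D_k\to\infty,\qquad pn_k\to\infty,\qquad pD_k\to m_k\in[0,\infty].$$
*Then*
$$\mathrm{Err}_{\rm split}\to2c\,g(s),\qquad\mathrm{Err}_{\rm joint}\to\sum_{k=1}^c\big(g(s)+\psi(m_k)\big).\tag{4}$$

The assumption $pn_k\to\infty$ says that RR reports many false edges, which is the reason for requesting degrees in the first place. The degree bounds may grow arbitrarily slowly.

### 4.1 Achievability analysis

Adding the difference of two independent $\mathrm{Geo}(s)$ variables to each count gives a split response of risk $2c\,g(s)$.

For $\mathrm{Err}_{\rm joint}$ we treat the clusters independently. This preserves privacy because each edge belongs to one cluster. We fix a cluster and omit its index.

If $m=\infty$, we use the split response above. If $m=0$, then $p\to0$, and we use Algorithm 1 with $q=\lambda$. Here $t\to s$ and $qD\to0$, so the risk (2) tends to $g(s)$.

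Let $0<m<\infty$, and take a nearly optimal $R$ in (1). Move its far tail, and a small fraction of its remaining mass, to $0$. Since $\mu_0=\sigma_0^2=\eta<m$ and $\mu_r\ge\mu_0$, we obtain a finitely supported $R$ with $E\mu_R<m$ and with $E\sigma_R^2$ arbitrarily close to $\psi(m)$. We run Algorithm 2 with this law.

Whenever $M/D\to1$, the law $\mathrm{Bin}(M,q)$ converges to $\mathrm{Poisson}(\eta)$ with all moments. Also $b(v)\to\mathbf 1\{v\ge R\}$ boundedly. Consequently,
$$E[v\mid R,M]\to\mu_R,\qquad E[(v-\mu_R)^2\mid R,M]\to\sigma_R^2,\tag{5}$$
uniformly over $|M-D|\le\lceil D^{3/4}\rceil$.

*Risk.* We have $M=\max(|x|,D+A)$, so $|M-D|\le|A|$ when $|x|\le D$. The error is
$$T-|x|=(G-EG)-(v-\mu_R),$$
and its two terms are independent. The event $|A|>D^{3/4}$ has probability at most $2e^{-D^{1/4}}$. Since $v\le D+|A|$, it contributes $o(1)$ to the second moment. By (5), the risk tends to $g(s)+E\sigma_R^2$.

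*Accuracy.* Non-edges are reported with probability $p$. Given $R$ and $M$, the odds that a particular item is dropped are
$$\frac q{1-q}\cdot\frac{E\,b(B+1)}{E\,b(B)},\qquad B\sim\mathrm{Bin}(M-1,q).$$
The second factor is the mean of the nonincreasing function $b(v+1)/b(v)$ under the law proportional to $b(v)\Pr(B=v)$. This law increases with $M$ in likelihood-ratio order, so the odds are nonincreasing in $M$.

For every input, $M\ge M_0:=D-\lceil D^{3/4}\rceil$ except with probability at most $e^{-D^{1/4}}$. By exchangeability of the items and (5) at $M_0$, an edge is dropped with probability at most
$$\frac{E\mu_R+o(1)}{M_0}+e^{-D^{1/4}}.$$
This is eventually below $p$, because $pD\to m>E\mu_R$. The upper bounds in (4) follow.

### 4.2 Variance analysis

The lower bounds rest on two lemmas. The first changes one input bit while keeping the output fixed.

**Lemma 1.** *Let $X$ have independent bits, let $\theta$ be the odds that $j\in X$, and let $(Y,T)$ be an $\epsilon$-edge LDP response to $X$. For every measurable $\Phi\ge0$,*
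$$E[\mathbf 1_{j\notin X}\Phi(X,Y,T)]\ge\frac\lambda\theta\,E[\mathbf 1_{j\in X}\Phi(X-j,Y,T)],\tag{6}$$
$$E[\mathbf 1_{j\in X}\Phi(X,Y,T)]\ge\lambda\theta\,E[\mathbf 1_{j\notin X}\Phi(X+j,Y,T)].\tag{7}$$

*Proof.* For $j\notin x$ we have $\Pr(X=x+j)=\theta\Pr(X=x)$, $Q_x\ge\lambda Q_{x+j}$ and $Q_{x+j}\ge\lambda Q_x$. Integrate and sum over $x$. ∎

The second lemma shows that two sources of error, each forced by such an inequality, cannot be correlated so as to cancel.

**Lemma 2.** *Let $I$ be an interval of integers and $a:I\to(0,\infty)$. If $I$ is unbounded below, assume $\sum_{j<0}a(j)=\infty$. Let $\rho>0$, and let $(U,V)\in\mathbb R\times I$ satisfy, for all Borel sets $B$,*
$$\Pr(U\in B+1,V=j)\ge\rho\Pr(U\in B,V=j)\qquad(j\in I),$$
$$\frac{\Pr(U\in B,V=j+1)}{a(j+1)}\ge\frac{\Pr(U\in B,V=j)}{a(j)}\qquad(j,j+1\in I).$$
*Write $a_r$ for the law proportional to $a$ on $\{j\in I:j\ge r\}$. Then there is a random $R\in I$ such that $V$ has law $a_R$ given $R$, and*
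$$E(U-V)^2\ge g(\rho)+E\operatorname{Var}(a_R).$$

*Proof.* Condition on the fractional part of $U$, which almost surely preserves both hypotheses. We will bound a conditional variance, so we may shift $U$ to be integer valued. The function
$$f(i,j)=\frac{\Pr(U=i,V=j)}{\rho^ia(j)}$$
is nondecreasing in each variable.

As in slice sampling [11], draw $\Xi$ uniformly from $(0,f(U,V))$ and condition on it. The pair $(U,V)$ then has law proportional to $\rho^ia(j)$ on the upward-closed set $\Gamma=\{f>\Xi\}$. The total weight of $\Gamma$ is at most $1/\Xi$. Thus $\rho<1$, and the nonempty sections of $\Gamma$ have the forms $\{i\ge i_0(j)\}$ and $\{j\in I:j\ge j_0(i)\}$, with $i_0$ nonincreasing.

It follows that $G=U-i_0(V)$ is $\mathrm{Geo}(\rho)$ and independent of $V$. The map $j\mapsto j-i_0(j)$ does not decrease distances. A variance is half the mean squared distance between two independent copies, so
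$$\operatorname{Var}(U-V)=g(\rho)+\operatorname{Var}(V-i_0(V))\ge g(\rho)+\operatorname{Var}V\ge g(\rho)+E\operatorname{Var}(V\mid U).$$
Given $U$, the law of $V$ is $a_R$ with $R=j_0(U)$. Averaging over the conditioning completes the proof. ∎

**Corollary 1.** *Let $W\sim\nu$ be real valued and $\rho_1,\rho_2>0$. If $\nu\ge\rho_1\tau_1\nu$, then $EW^2\ge g(\rho_1)$. If also $\nu\ge\rho_2\tau_{-1}\nu$, then $EW^2\ge g(\rho_1)+g(\rho_2)$.*

*Proof.* For the first claim take $I=\{0\}$. For the second, comparison of total masses gives $\rho_2\le1$. Fix $u\in(0,1)$, and let $V$ be independent of $W$ with $\Pr(V=j)\propto u^{|j|}$ on $\mathbb Z$. Lemma 2 applies to $U=W+V$ with $\rho=\rho_1$ and $a(j)=(u\rho_2)^j$. Every $a_r$ has variance $g(u\rho_2)$. Let $u\uparrow1$. ∎

### 4.3 Optimality analysis

We now prove the lower bounds in (4). Take any sequence of $\epsilon$-edge LDP, $p$-accurate responses.

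Put $\Delta_k=\min(D_k-D_k^{2/3},n_k/2)$. Draw $X$ with independent bits, of mean $\Delta_k/n_k$ in cluster $k$. By Chebyshev's inequality, the event $\mathcal G$ that all degree bounds hold has probability tending to one. The risk is at least $\sum_kE[(T_k-d_k(X))^2\mathbf 1_{\mathcal G}]$, so it suffices to bound the lower limit of each term.

Fix a cluster and omit its index. Within this cluster, let
$$S=|X|,\qquad F=|Y\setminus X|,\qquad V=|X\setminus Y|,\qquad W=T-S,$$
and put
$$\theta=\frac\Delta{n-\Delta},\qquad\alpha=\frac F{p(n-\Delta)},\qquad\beta=\frac V{p\Delta}.$$
Accuracy gives $E\alpha\le1$ and $E\beta\le1$. The hypotheses give $p\Delta\to m$ and $p(n-\Delta)\to\infty$. Both $S/\Delta$ and $(n-S)/(n-\Delta)$ tend to $1$ in $L^1$.

Let $\varphi\ge0$. Apply (6) to $\mathbf 1_{j\in Y}\varphi(F,V,W)$ and (7) to $\mathbf 1_{j\notin Y}\varphi(F,V,W)$, and sum over the cluster:
$$E[F\varphi(F,V,W)]\ge\frac\lambda\theta\,E[(S-V)\,\varphi(F+1,V,W+1)],\tag{8}$$
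$$E[V\varphi(F,V,W)]\ge\lambda\theta\,E[(n-S-F)\,\varphi(F,V+1,W-1)].\tag{9}$$

Pass to a subsequence along which $E[W^2\mathbf 1_{\mathcal G}]$ tends to its lower limit $\ell$. We may assume $\ell<\infty$. Then $W$ is tight, and every weak limit of $W$ has second moment at most $\ell$. We keep the same letters for weak limits.

All test functions below are nonnegative and continuous with compact support. They are uniformly continuous, so a change of $o(1)$ in an argument does not affect the limit. Inequalities that hold for all such functions hold between the corresponding measures.

**The case $m<\infty$.** Here $p\to0$, $\lambda/p\to s$ and $\lambda\Delta\to\eta=sm$. Along a further subsequence, $(\alpha,V,W)$ converges weakly, and the limit satisfies $E\alpha\le1$ and $EV\le m$. A unit change in $F$ changes $\alpha$ by $o(1)$. Dividing (8) by $p(n-\Delta)$ and taking limits in (8) and (9) gives
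$$E[\alpha\varphi(\alpha,V,W)]\ge s\,E\varphi(\alpha,V,W+1),$$
$$E[V\varphi(\alpha,V,W)]\ge\eta\,E\varphi(\alpha,V+1,W-1).$$
The shifts leave $\alpha$ fixed, so both inequalities hold for almost every conditional law given $\alpha$. In particular, $\alpha\ge s$ almost surely.

Put $U=W+V$ and suppose $m>0$. Conditionally on $\alpha$, the two inequalities are the hypotheses of Lemma 2, with $\rho=s/\alpha$, $I=\mathbb N$ and $a(j)=\eta^j/j!$. The variable $R$ from that lemma satisfies $E[\mu_R\mid\alpha]=E[V\mid\alpha]$. Therefore
$$E[W^2\mid\alpha]\ge g(s/\alpha)+\Psi_\eta(E[V\mid\alpha]).$$
Both $\alpha\mapsto g(s/\alpha)$ and $\Psi_\eta$ are convex and nonincreasing. Jensen's inequality gives $\ell\ge g(s)+\psi(m)$.

If $m=0$, the first inequality and Corollary 1 give $E[W^2\mid\alpha]\ge g(s/\alpha)$, and hence $\ell\ge g(s)$.

**The case $m=\infty$.** Along a further subsequence, $p\to p_0\in[0,1/2]$ and $(\alpha,\beta,W)$ converges weakly, with $E\alpha,E\beta\le1$ in the limit. Put $\kappa=\lim\lambda/p=s/(1-p_0)$. Now a unit change in $F$ or $V$ moves $(\alpha,\beta)$ by $o(1)$.

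Divide (8) by $p(n-\Delta)$ and (9) by $p\Delta$, and take limits. Almost surely, the conditional law $\nu$ of $W$ given $(\alpha,\beta)$ satisfies
$$\alpha\nu\ge\kappa(1-p_0\beta)\,\tau_1\nu,\qquad\beta\nu\ge\kappa(1-p_0\alpha)\,\tau_{-1}\nu.\tag{10}$$
Next, sum (6) and (7) over the cluster with $\Phi=\varphi(\alpha,\beta,W)$, and divide by $n-\Delta$ and $\Delta$ respectively. The same passage to the limit gives
$$\nu\ge\kappa p_0\,\tau_{1}\nu,\qquad\nu\ge\kappa p_0\,\tau_{-1}\nu.\tag{11}$$

Let $\zeta=(\alpha+\beta)/2$. We claim that
$$E[W^2\mid\alpha,\beta]\ge2g\big(\kappa\max\{1/\zeta-p_0,\ p_0\}\big).\tag{12}$$
If $2p_0\zeta\ge1$, the maximum is $p_0$, and the claim follows from (11) and Corollary 1.

Otherwise the coefficients on the right of (10) are positive, which forces $\alpha,\beta>0$. Corollary 1 then applies with
$$\rho_1=\kappa\Big(p_0+\frac{1-2p_0\zeta}\alpha\Big),\qquad\rho_2=\kappa\Big(p_0+\frac{1-2p_0\zeta}\beta\Big).$$
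Since $1/\alpha+1/\beta\ge2/\zeta$, their average is at least $\kappa(1/\zeta-p_0)$. Convexity and monotonicity of $g$ give (12).

The right side of (12) is convex and nonincreasing in $\zeta$, and $E\zeta\le1$. Jensen's inequality gives $\ell\ge2g(\kappa(1-p_0))=2g(s)$.

**Split responses, for any $m$.** For a split response, $Q_{x+j}\ge s\frac{1-p}pQ_x$ on the event $j\in Y$. Using this in the proof of (7) gives
$$E[(S-V)\varphi(W)]\ge\theta s\,\frac{1-p}p\,E[F\varphi(W-1)].\tag{13}$$
Under RR, $F$ and $S-V$ are binomial, with means $p(n-\Delta)$ and $(1-p)\Delta$. Both means diverge, so each count divided by its mean tends to $1$ in $L^1$.

By (8) and (13), every weak limit $\nu$ of the law of $W$ satisfies $\nu\ge s\tau_1\nu$ and $\nu\ge s\tau_{-1}\nu$. Corollary 1 gives $\ell\ge2g(s)$. This completes the proof of Theorem 3. ∎

### 4.4 Transition analysis

**Proposition 1.** *For $0<m<\infty$ we have $\psi(m)\le sm$ and $\psi(m)<g(s)$. Moreover, $\psi(m)\to g(s)$ as $m\to\infty$.*

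*Proof.* Taking $R=0$ gives the first bound.

For the second, choose $r$ with $\mu_r\le m<\mu_{r+1}$, and let $N\sim\mathrm{Poisson}(\eta)$. The numbers
$$s_i=\Pr(N\ge i+1\mid N\ge i)=\eta/\mu_{i+1}$$
decrease in $i$, and $s_r<\eta/m=s$. Let $O_i$ have the law of $N-i$ given $N\ge i$, and put $o_i=EO_i$. Since $\Pr(O_i\ge l)=s_i\cdots s_{i+l-1}$, the means $o_i$ decrease, and $o_r\le s_r/(1-s_r)$. Also
$$\tfrac12E[O_r(O_r-1)]=\sum_{l\ge1}\Pr(O_r\ge l)\,o_{r+l}\le o_r^2.$$
Hence $\psi(m)\le\sigma_r^2\le o_r(1+o_r)\le g(s_r)<g(s)$.

Finally, let $m^{(i)}\to\infty$. By Theorem 3 with $c=1$, for each $i$ we can choose an instance with $D\ge i$, $pn\ge i$, $|pD-m^{(i)}|\le1$ and
$$|\mathrm{Err}_{\rm joint}-g(s)-\psi(m^{(i)})|\le1/i.$$
Theorem 3 with $m=\infty$, applied to this sequence, gives $\psi(m^{(i)})\to g(s)$. ∎

**Corollary 2.** *In Theorem 3, the ratio $\mathrm{Err}_{\rm joint}/\mathrm{Err}_{\rm split}$ has a limit in $[1/2,1]$. The limit is $1$ if and only if every $m_k$ is infinite. It is $1/2$ when every $m_k$ is zero.*

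Since $1/p=1+e^{\epsilon_a}$, the transition takes place at cluster degrees of order $e^{\epsilon_a}$.

### 4.5 Soft-query analysis

For soft queries we keep the law of the list fixed and describe the possible errors without choosing a loss function.

Fix $c$, $\epsilon_d$ and a compact subset $\mathcal K$ of the probability simplex. Assume that all rows of $C$ lie in $\mathcal K$, and that their empirical law converges weakly to a law with support $\mathcal K$. Let $D\le n$, $D\to\infty$ and $pn\to\infty$.

Call a law $\nu$ on $\mathbb R^c$ *attainable* if some sequence of $\epsilon$-edge LDP responses has both of the following properties:

- On every input, $Y$ has exactly the law of RR with flip probability $p$.
- Along every sequence of inputs with $|x|\le D$, the error $T-d(x)$ converges weakly to $\nu$.

**Theorem 4.** *If $pD\to0$, then $\nu$ is attainable if and only if $\nu\ge s\tau_w\nu$ for all $w\in\mathcal K$. If $pD\to\infty$, then $\nu$ is attainable if and only if this holds for all $w\in\mathcal K\cup(-\mathcal K)$.*

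*Proof.* We begin with sufficiency. The two-sided condition makes the addition of independent noise from $\nu$ an $\epsilon_d$-edge LDP mechanism, so a split response attains $\nu$. Under the one-sided condition with $pD\to0$, run Algorithm 1 with $q=e^{-\epsilon_a}$ and return $T=T_0$. This is allowed because $t\le s$. No edge is dropped with probability at least $1-qD\to1$, so the error converges to $\nu$.

For necessity, put $\Delta=\min(D-D^{2/3},n/2)$ and $\theta=\Delta/(n-\Delta)$. Draw the bits of $X$ independently with mean $\Delta/n$. Then $W=T-d(X)$ converges weakly to $\nu$.

Fix $w\in\mathcal K$, $\delta>0$ and a test function $\varphi$. Let $\varphi_\delta(y)$ be the minimum of $\varphi$ on the closed ball of radius $\delta$ around $y$. The set $J=\{j:\|C_j-w\|<\delta\}$ has $\Omega(n)$ elements. Summing (6) over $J$ with $\Phi=\mathbf 1_{j\in Y}\varphi(W)$ gives
$$E\big[|J\cap(Y\setminus X)|\,\varphi(W)\big]\ge\frac\lambda\theta\,E\big[|J\cap X\cap Y|\,\varphi_\delta(W+w)\big].$$
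The two counts are binomial, with diverging means $|J|p(1-\Delta/n)$ and $|J|(1-p)\Delta/n$. Each count divided by its mean tends to $1$ in $L^1$. Since $\lambda(1-p)/p=s$, the limit is
$$\int\varphi\,d\nu\ge s\int\varphi_\delta\,d(\tau_w\nu).$$
Letting $\delta\to0$ gives $\nu\ge s\tau_w\nu$.

If $pD\to\infty$, the counts $|J\cap(X\setminus Y)|$ and $|J\setminus(X\cup Y)|$ also have diverging means. The same argument with (7) and $\Phi=\mathbf 1_{j\notin Y}\varphi(W)$ gives $\nu\ge s\tau_{-w}\nu$. ∎

Thus, at large degree, no coupling with RR permits Laplace noise of any fixed scale below $1/\epsilon_d$. At small degree, centered exponential noise of that scale is attainable, with variance $1/\epsilon_d^2$ per coordinate in place of $2/\epsilon_d^2$.

Little more is possible if $\mathcal K$ contains the one-hot vectors, as it does when each class has $\Omega(n)$ labeled nodes. Corollary 1 then bounds the second moment of each coordinate below by
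$$g(s)=\frac1{4\sinh^2(\epsilon_d/2)}\ge\frac1{\epsilon_d^2}-\frac1{12}.$$

## 5 NUMERICAL COMPARISON

The lower bounds are asymptotic, but (2) is exact for all parameters. Table 2 evaluates it with $q=e^{-\epsilon}$. All methods in a row have the same total budget and the same probability of reporting a false edge. Algorithm 1 also misses $e^{\epsilon_d}$ times fewer true edges in expectation.

| $(\epsilon_a,\epsilon_d)$ | HPGR | Geometric split | Alg. 1, $d_k=4$ | Alg. 1, $d_k=35$ | Alg. 1 beats both for |
|---|---|---|---|---|---|
| $(1,1)$ | 2 | 1.84 | 2.54 | 7.39 | no degree |
| $(3,1)$ | 2 | 1.84 | 1.10 | 1.67 | $d_k\le43$ |
| $(5,1)$ | 2 | 1.84 | 0.94 | 1.02 | $d_k\le365$ |
| $(7,1)$ | 2 | 1.84 | 0.92 | 0.93 | $d_k\le2738$ |
| $(3.5,0.5)$ | 8 | 7.84 | 4.34 | 4.92 | $d_k\le191$ |

Table 2: Variance of one unbiased cluster degree, computed from the formulas above.

HPGR measures homophily through the cluster connection matrix, which it estimates by $\tilde M_{kl}=\sum_iC_{ik}T^{(i)}_l$ before symmetrizing. Clients randomize independently, so
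$$\operatorname{Var}\tilde M_{kl}=\sum_iC_{ik}^2\operatorname{Var}T_l^{(i)}.$$
The savings in Table 2 therefore carry over to this matrix. We have not trained GNNs and make no claim about classification accuracy.

## 6 RELATED WORK

**Graph collection under edge LDP.** Qin et al. [12] collect degree vectors with respect to a partition. LF-GDPR [15] and Blink [16] collect a list and a degree and optimize the division of the budget. HPGR [14] combines the list with hard or soft degree vectors, and the recent LDPGraph [2] also assigns separate budgets to lists and degrees. DPRR [6] uses a separately privatized degree to thin the output of RR. These works design and analyze particular composed mechanisms. Theorem 3 optimizes over all responses.

**Optimal and one-sided noise.** Ghosh, Roughgarden and Sundararajan [5] prove that the geometric mechanism is universally optimal for a count released alone. The closest precedents for Algorithm 1 are the subsampling principle of Ghazi et al. [4] and the shuffle protocol of Murakami, Sei and Eriguchi [10], which obtains pure privacy for histograms from sampling and one-sided geometric noise. That device is theirs. Our contributions are to share the sampling with RR, to tilt it at intermediate degrees, and to prove matching lower bounds.

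**Composition.** The optimal composition theorem [7] concerns mechanisms that use fresh randomness, so it does not restrict correlated releases. Correlation or a joint design makes an extra release free in several settings, including gradual release [8], gaps in noisy maximum [1], and counts released with sums [3, 9]. Theorems 3 and 4 determine how much can be saved for a bit vector and its cluster counts.

## 7 Conclusion

Dividing the budget between an adjacency list and its degree vector is asymptotically optimal exactly when the list may miss unboundedly many edges in every cluster. Otherwise a joint response does better, by a factor of up to two in squared error, and (4) gives the exact gain. Our results concern one client's response under pure edge LDP. The exact optimum at bounded degree, and the intermediate regime for soft queries, remain open.

## References

1. Ding, Z., Wang, Y., Zhang, D., Kifer, D.: Free gap information from the differentially private sparse vector and noisy max mechanisms. PVLDB (2019)
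2. Dong, J., Zhang, Z., Yuan, Q., Liu, Z., Gao, Y.: LDPGraph: Locally differentially private graph synthesis by exploiting neighborhood structure. arXiv:2610.09642 (2026)
3. Fitzsimons, J., Honaker, J., Shoemate, M., Singhal, V.: Private means and the curious incident of the free lunch. arXiv:2408.10438 (2024)
4. Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sealfon, A.: Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534 (2024)
5. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. SIAM J. Comput. 41(6), 1673–1693 (2012)
6. Hidano, S., Murakami, T.: Degree-preserving randomized response for graph neural networks under local differential privacy. arXiv:2202.10209 (2022)
7. Kairouz, P., Oh, S., Viswanath, P.: The composition theorem for differential privacy. In: ICML (2015)
8. Koufogiannis, F., Han, S., Pappas, G.J.: Gradual release of sensitive data under differential privacy. J. Privacy and Confidentiality (2016)
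9. Kulesza, A., Suresh, A.T., Wang, Y.: Mean estimation in the add-remove model of differential privacy. arXiv:2312.06658 (2023)
10. Murakami, T., Sei, Y., Eriguchi, R.: Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362 (2025)
11. Neal, R.M.: Slice sampling. Annals of Statistics (2003)
12. Qin, Z., Yu, T., Yang, Y., Khalil, I., Xiao, X., Ren, K.: Generating synthetic decentralized social graphs with local differential privacy. In: CCS (2017)
13. Warner, S.L.: Randomized response: A survey technique for eliminating evasive answer bias. JASA (1965)
14. Xie, Y., Ding, J., Xue, P., Ding, X., Han, H., Fu, L., Wang, X.: Leveraging homophily under local differential privacy for effective graph neural networks
15. Ye, Q., Hu, H., Au, M.H., Meng, X., Xiao, X.: LF-GDPR: A framework for estimating graph metrics with local differential privacy. IEEE TKDE (2022)
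16. Zhu, X., Tan, V.Y.F., Xiao, X.: Blink: Link local differential privacy in graph neural networks via Bayesian estimation. In: CCS (2023)
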